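\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\sub}{\operatorname{sub}}

\title{\bf Cost Recovery by Integral Population Monotonic\\ Allocation Schemes for Vertex Cover Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xiao, Fang and Du (arXiv:2002.02824, 2020 \cite{XFD}) showed that a vertex cover game with unit vertex costs has a population monotonic allocation scheme only on very special forests, where it also has an integral one.
We ask what fraction of the cost of every coalition can be recovered by integral, population monotonic payments on an arbitrary graph.
We show that the best fraction is always the reciprocal of an integer determined by rankings of the edges.
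It is bounded away from zero on a class of graphs if and only if the class excludes, as subgraphs, some tree and the $1$-subdivisions of all graphs of sufficiently large average degree.
Its minimum is $\Theta(\log n/n)$ over graphs with $n$ edges and $(1+o(1))\ln\ln n/\ln n$ over trees with $n$ edges.
Deciding whether it is at least $1/2$ is NP-complete.
\end{abstract}

\section{Introduction}

When a group shares the cost of a service, its members need to know what will happen to their payments if the group grows.
A population monotonic allocation scheme (PMAS), introduced by Sprumont \cite{Sprumont}, divides the cost of every coalition so that a newcomer never raises the payment of an existing member.
Many games have no PMAS.
The usual remedy is to keep monotonicity and to collect only a guaranteed fraction of the cost.

A second requirement arises when the cost consists of indivisible units, each to be supplied by a single participant.
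The scheme must then be integral.
Hamers et al.\ \cite{Hamers} described the integral PMAS-es of coloring games, and Xiao et al.\ \cite{XFD} did so for the vertex cover games of Deng et al.\ \cite{Deng}.
Xiao et al.\ proved that a vertex cover game has a PMAS exactly when its graph is $(K_3,C_4,P_5)$-free, and that its integral PMAS-es then come from stable matchings.
Thus integrality is free whenever the whole cost can be recovered.
For general graphs, Immorlica et al.\ \cite{IMM} studied real-valued payments.
They showed that no constant fraction can be guaranteed, and gave a scheme recovering a fraction $\Omega(n^{-1/2})$ with $n$ players.

To our knowledge, partial cost recovery by integral schemes has not been studied for these games.
Let $\rho(G)$ be the largest fraction that such a scheme recovers from every coalition on a graph $G$, where each vertex costs one unit.
We express $\rho(G)$ exactly through rankings of the edges, and characterize by forbidden subgraphs the classes on which it is bounded away from zero.
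We then determine its worst case, which is $\Theta(\log n/n)$ for graphs with $n$ edges, $\Theta(2^{-\Delta})$ for graphs of maximum degree $\Delta$, and $(1+o(1))\ln\ln n/\ln n$ for trees with $n$ edges.
Real-valued schemes recover at least $\Omega(n^{-1/2})$, $1/\Delta$ and $1/2$ in these settings, so the price of integrality is unbounded in all three.
On graphs excluding a fixed minor, integral schemes lose only a polylogarithmic factor.
Finally, while $\rho(G)=1$ can be tested in polynomial time \cite{XFD}, testing $\rho(G)\geq 1/2$ is NP-complete.

The closest work on our ranking problem is that of Enright et al.\ \cite{EMS}.
They order the edges of a graph to minimize the largest number of vertices reachable from one vertex along increasing paths, prove NP-completeness, and give an approximation for bounded degree.
We measure the reachable subgraph by its vertex cover number instead.
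The two objectives differ already on stars, since theirs always exceeds the maximum degree.

The paper proceeds as follows.
Section \ref{sec:prel} fixes the terminology.
Section \ref{sec:rank} describes $\rho(G)$ with rankings.
Section \ref{sec:char} characterizes constant cost recovery, and Section \ref{sec:worst} proves the worst-case bounds.
Section \ref{sec:np} contains the hardness result, and Section \ref{sec:end} lists some remaining questions.

\section{Preliminaries}
\label{sec:prel}

We collect here the definitions and the published results used later.

\subsection{Cooperative game theory}

A \emph{cost game} $(N,\gamma)$ assigns a cost $\gamma(S)$ to each \emph{coalition} $S\subseteq N$, with $\gamma(\emptyset)=0$.
For $0<\alpha\leq 1$, an \emph{$\alpha$-PMAS} is a real vector $\boldsymbol{a}=(a_{S,i})_{\emptyset\neq S\subseteq N,\,i\in S}$ with two properties:
\begin{itemize}
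\item[\textendash] \emph{cost recovery}: $\alpha\gamma(S)\leq\sum_{i\in S}a_{S,i}\leq\gamma(S)$ for every nonempty $S$;
\item[\textendash] \emph{monotonicity}: $a_{S,i}\geq a_{T,i}$ whenever $i\in S\subseteq T$.
\end{itemize}
A PMAS is a $1$-PMAS.
A scheme is \emph{integral} if all its entries are integers.
We allow negative entries, although our constructions never use them.

\subsection{Graph theory}

Graphs are finite and simple.
A graph is \emph{$H$-free} if it has no subgraph, induced or not, isomorphic to $H$.
We write $K_k$, $C_k$ and $P_k$ for the complete graph, cycle and path on $k$ vertices.
For an edge set $S$ of $G=(V,E)$, let $V_S$ be the set of ends of its edges and let $G[S]=(V_S,S)$.
The minimum size of a vertex cover of $G$ is $\tau(G)$.
The \emph{$1$-subdivision} $\sub(H)$ is obtained by replacing every edge of $H$ with a path of two edges.

By Vizing's theorem \cite{Vizing}, the edges of a graph of maximum degree $\Delta$ split into $\Delta+1$ matchings.
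For every $\Delta\geq 2$ there are $\Delta$-regular graphs of arbitrarily large girth \cite{ES}.
We also need the following bound on weak coloring numbers.
The order constructed in its proof does not depend on $r$; see also \cite{HK}.

\begin{lemma}[van den Heuvel et al.\ {\cite[Lemmas 3.5 and 4.1]{HOQRS}}]
\label{lem:wcol}
Let $t\geq 4$ and let $G$ have no $K_t$ minor.
There is a linear order on the vertices such that, for every $r\geq 1$ and every vertex $v$, at most $w(r)=\binom{r+t-2}{t-2}(t-3)(2r+1)$ vertices $u$ are joined to $v$ by a path with at most $r$ edges whose smallest vertex is $u$.
\end{lemma}

\subsection{Vertex cover games}

Let $G=(V,E)$ have at least one edge.
The \emph{vertex cover game} $\Gamma_G$ has player set $N=E$ and costs $\gamma(S)=\tau(G[S])$.
We write $n=|E|$, and define $\rho(G)$ as the largest $\alpha$ for which $\Gamma_G$ has an integral $\alpha$-PMAS.
Theorem \ref{thm:formula} will show that this maximum exists.

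\begin{lemma}[Xiao et al.\ \cite{XFD}]
\label{lem:source}
The game $\Gamma_G$ has a PMAS if and only if $G$ is $(K_3,C_4,P_5)$-free, and in that case it has an integral PMAS.
\end{lemma}

\section{A ranking-based description of cost recovery}
\label{sec:rank}

In this section, we reduce the search for a best integral scheme to the choice of a linear order on the players.

A \emph{ranking} of $G$ is a linear order $\prec$ on $E$.
An edge $i$ \emph{dominates} an edge $j$ if they share an end and $i\prec j$.
The words first, last, earlier and later refer to $\prec$.
The \emph{shadow} $D(i)$ is the smallest edge set that contains $i$ and contains every edge dominated by one of its members.
It forms a connected subgraph, and $D(j)\subseteq D(i)$ for $j\in D(i)$.
Put
\[
\kappa(G,\prec)=\max_{i\in E}\gamma(D(i)),\qquad \kappa(G)=\min_{\prec}\kappa(G,\prec),
\]
with $\kappa(G)=0$ if $G$ has no edges.
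Restricting a ranking can only shrink shadows, so $\kappa(H)\leq\kappa(G)$ for every subgraph $H$ of $G$.

\begin{lemma}
\label{lem:scheme}
Given a ranking, let $a_{S,i}=1$ if no edge of $S$ dominates $i$, and let $a_{S,i}=0$ otherwise.
Then $\boldsymbol{a}$ is a $1/\kappa(G,\prec)$-PMAS.
\end{lemma}
\begin{proof}
An edge dominated in $S$ is dominated in every larger coalition, which gives monotonicity.
The edges paying in $S$ form a matching $M$, so $|M|\leq\gamma(S)$.
Starting from any edge of $S$ and repeatedly passing to a dominating edge of $S$, we reach $M$.
Hence $S\subseteq\bigcup_{i\in M}D(i)$, and $\gamma(S)\leq|M|\,\kappa(G,\prec)$.
\end{proof}

For the converse we read a ranking off the two-player coalitions, as is done for exact schemes in \cite{XFD}.

\begin{lemma}
\label{lem:converse}
If $\Gamma_G$ has an integral $\alpha$-PMAS, then $\alpha\leq 1/\kappa(G)$.
\end{lemma}
\begin{proof}
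A coalition of cost $1$ pays an integer in $(0,1]$, and so pays $1$.
Thus a player alone pays $1$, and no entry of the scheme exceeds $1$.
If $i$ and $j$ share an end, one of them therefore pays $1$ in $\{i,j\}$ and the other pays $0$.
Draw an arc from the former to the latter.
By monotonicity, an arc from $i$ to $j$ forces $a_{S,j}\leq 0$ whenever $i,j\in S$.

The players on a directed cycle would form a coalition paying at most $0$, which is impossible.
Hence there is a ranking whose domination relation consists exactly of these arcs.
In the coalition $D(i)$, every player except $i$ is dominated and pays at most $0$.
It follows that $\alpha\gamma(D(i))\leq 1$ for all $i$.
\end{proof}

The two lemmas give our basic formula.

\begin{theorem}
\label{thm:formula}
Every graph $G$ with at least one edge satisfies $\rho(G)=1/\kappa(G)$.
\end{theorem}

In particular, $\rho(G)\leq 1/2$ outside the class of Lemma \ref{lem:source}.
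We next show that a subgraph of bounded degree changes $\kappa$ by a bounded factor.
Ordering edges by color classes is a standard way to limit reachability; compare \cite{EMS}.

\begin{lemma}
\label{lem:stack}
If $F\subseteq E$ and $G[E\setminus F]$ has maximum degree at most $\Delta$, then
\[
\kappa(G)\leq 2^{\Delta}\bigl(2\kappa(G[F])+1\bigr).
\]
\end{lemma}
\begin{proof}
Let $k=\kappa(G[F])$.
Split $E\setminus F$ into matchings $M_1,\dots,M_{\Delta+1}$ and rank them in this order, followed by an optimal ranking of $F$.
Let $B_c(v)$ be the union of the shadows of the edges at $v$ that lie in $M_c\cup\dots\cup M_{\Delta+1}\cup F$.
The set $B_{\Delta+2}(v)$ is empty or is the shadow of the first edge of $F$ at $v$, so $k$ vertices cover it.
For $c\leq\Delta+1$, either $B_c(v)=B_{c+1}(v)$, or there is an edge $vu\in M_c$ and
\[
B_c(v)=\{vu\}\cup B_{c+1}(v)\cup B_{c+1}(u).
\]
Thus $B_{\Delta+1}(v)$ is covered by a set of at most $2k+1$ vertices containing $v$.
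By downward induction, $B_c(v)$ is covered by a set of at most $2^{\Delta+1-c}(2k+1)$ vertices containing $v$.
Every shadow lies in some $B_1(v)$.
\end{proof}

\section{A characterization for constant cost recovery}
\label{sec:char}

In this section, we identify two obstructions to constant cost recovery and prove that there are no others.
Let $T_k$ be the rooted tree in which every vertex of depth less than $k$ has $k+1$ children and every vertex of depth $k$ is a leaf.

\begin{lemma}
\label{lem:treelower}
For every $k\geq 1$, we have $\kappa(T_k)\geq k$.
\end{lemma}
\begin{proof}
Suppose $\kappa(T_k,\prec)\leq k-1$.
Call a child $u$ of $v$ \emph{final} if $vu$ is the last edge at $u$.
At every non-final child $u$ of $v$, choose an edge later than $vu$.
These edges form a matching in the shadow of the first edge from $v$ to a child.
Hence every non-leaf has at most $k-1$ non-final children, and at least two final ones.

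Let $v_0$ be the root.
For $0\leq h<k$, choose distinct final children $v_{h+1},w_h$ of $v_h$ with $v_hv_{h+1}\prec v_hw_h$.
For $h\geq 1$, the edge $v_hv_{h+1}$ dominates $v_{h-1}v_h$, because $v_h$ is final.
So the shadow of $v_{k-1}v_k$ contains the $k$ disjoint edges $v_hw_h$, a contradiction.
\end{proof}

\begin{lemma}
\label{lem:sublower}
Every nonempty graph $H$ satisfies $\kappa(\sub(H))\geq|E(H)|/|V(H)|$.
\end{lemma}
\begin{proof}
Fix a ranking, and let $s_{uv}$ be the vertex subdividing $uv$.
Orient $uv$ from $u$ to $v$ if $us_{uv}\prec s_{uv}v$.
Some vertex $u$ has at least $|E(H)|/|V(H)|$ out-neighbors $v$.
The corresponding edges $s_{uv}v$ form a matching in the shadow of the first edge at $u$.
\end{proof}

To construct rankings, we use the degree peeling familiar from distributed coloring \cite{BE}.
A \emph{$(d,L)$-layering} is a partition of $V$ into possibly empty layers $V_1,\dots,V_L$ such that each vertex of $V_\ell$ has at most $d$ neighbors in $V_\ell\cup\dots\cup V_L$.
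An edge joining different layers is a \emph{cross edge}.
Its end in the lower layer is its \emph{tail}, and its other end is its \emph{head}.

\begin{lemma}
\label{lem:layering}
Let $T$ be a tree with $d$ vertices.
Every $T$-free graph has a $(d,d)$-layering, and hence satisfies $|E|\leq d|V|$.
\end{lemma}
\begin{proof}
Let $W_0=V$, and let $W_\ell$ consist of the vertices of $W_{\ell-1}$ with more than $d$ neighbors in $W_{\ell-1}$.
If $W_d\neq\emptyset$, we can root $T$ and embed it greedily, placing vertices of depth $h$ in $W_{d-h}$.
So $W_d=\emptyset$, and the sets $V_\ell=W_{\ell-1}\setminus W_\ell$ form the layering.
\end{proof}

\begin{lemma}
\label{lem:reach}
Fix a $(d,L)$-layering, a set $F$ of cross edges, and a linear order $<$ on $V$.
Draw an arc $v\to w$ if
\begin{enumerate}[label=\emph{(\alph*)}]
\item some edge of $F$ has tail $v$ and head $w$, or
\item $w<v$, and $v,w$ are the heads of two edges of $F$ with a common tail.
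\end{enumerate}
If every vertex reaches at most $R$ vertices, itself included, along at most $dL$ arcs, then $\kappa(G[F])\leq R$.
\end{lemma}
\begin{proof}
Number the edges of $F$ with a given tail $1,2,\dots$ in decreasing order of their heads.
The \emph{key} of an edge is the pair consisting of the layer of its tail and its number.
There are at most $dL$ keys.
Rank $F$ lexicographically by key, breaking ties arbitrarily.

Suppose $i$ dominates $j$ and their heads differ.
Their common end cannot be the tail of $i$ and the head of $j$, since $j$ would then have a smaller key.
So it is the head of $i$ and the tail of $j$, or it is the tail of both.
In either case the key strictly increases, and there is an arc from the head of $i$ to the head of $j$.
Keys never decrease along a chain of dominations.
Thus all heads of edges in $D(i)$ are reachable from the head of $i$ along at most $dL$ arcs, and these heads cover $D(i)$.
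\end{proof}

We can now state the characterization.
The auxiliary graph in its proof is a standard device for sparse graphs, and the condition on subdivisions is the one that governs arrangeability; see \cite{Dvorak,NO}.

\begin{theorem}
\label{thm:char}
For a class $\mathcal{G}$ of graphs, the following are equivalent.
\begin{enumerate}[label=\emph{(\roman*)}]
\item For some $\alpha>0$, every vertex cover game on a graph of $\mathcal{G}$ has an integral $\alpha$-PMAS.
\item There are a tree $T$ and an integer $k\geq 1$ such that every graph of $\mathcal{G}$ is $T$-free, and is $\sub(H)$-free for every $H$ with $|E(H)|>k|V(H)|$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Theorem \ref{thm:formula}, statement (i) says that $\kappa$ is bounded on $\mathcal{G}$.

(i)$\Rightarrow$(ii). This follows from Lemmas \ref{lem:treelower} and \ref{lem:sublower}.

(ii)$\Rightarrow$(i).
Let $G\in\mathcal{G}$ and $d=|V(T)|$.
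Take a $(d,d)$-layering, and let $F$ be the set of all cross edges.
Define a graph $A$ on $V$ by joining two vertices if they are heads of edges with a common tail.
For each edge of $A$, fix one such tail as its \emph{witness}.

Let $U\subseteq V$ span $e$ edges of $A$.
A vertex witnesses at most $d^2$ edges, so we can select at least $e/d^2$ of these edges with distinct witnesses.
Form $U'\subseteq U$ by keeping each vertex independently with probability $1/2$.
Let $H$ be the graph on $U'$ formed by the selected edges whose ends lie in $U'$ and whose witnesses do not.
Then $\sub(H)$ is a subgraph of $G$, so $|E(H)|\leq k|U'|$.
Taking expectations gives $e/(8d^2)\leq k|U|/2$.

Thus every nonempty subgraph of $A$ has a vertex of degree at most $8kd^2$.
Removing such vertices one at a time yields an order $<$ in which each vertex has at most $8kd^2$ smaller neighbors in $A$.
In Lemma \ref{lem:reach}, at most $d+8kd^2$ arcs then leave each vertex, so $\kappa(G[F])\leq(10kd^2)^{d^2}$.
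The edges outside $F$ form a graph of maximum degree at most $d$.
Lemma \ref{lem:stack} now bounds $\kappa(G)$ in terms of $d$ and $k$.
\end{proof}

For finitely many forbidden subgraphs, the two conditions merge into one.

\begin{corollary}
\label{cor:finite}
Let $\mathcal{F}$ be a finite family of graphs.
Then $\rho$ is bounded away from zero on the $\mathcal{F}$-free graphs if and only if some member of $\mathcal{F}$ is a subgraph of the $1$-subdivision of a tree.
\end{corollary}
\begin{proof}
Suppose a member of $\mathcal{F}$ is a subgraph of $\sub(T)$ for a tree $T$.
An $\mathcal{F}$-free graph $G$ excludes the tree $\sub(T)$.
If it contains $\sub(H)$, then $H$ is $T$-free, so $|E(H)|\leq|V(T)|\,|V(H)|$ by Lemma \ref{lem:layering}.
Theorem \ref{thm:char} applies.

Conversely, suppose $\kappa\leq k$ on the $\mathcal{F}$-free graphs.
Take a regular graph $H$ of degree greater than $2k$ whose girth exceeds the number of edges of every member of $\mathcal{F}$.
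By Lemma \ref{lem:sublower}, $\sub(H)$ contains some $F\in\mathcal{F}$.
The edges of this copy come from at most $|E(F)|$ edges of $H$, and those form a forest.
Hence $F$ is a subgraph of the $1$-subdivision of a sufficiently large tree.
\end{proof}

For example, consider the six-vertex tree with two adjacent vertices of degree three.
Forbidding it does not give constant cost recovery.
Forbidding the tree obtained by subdividing its middle edge once does.

\section{Worst-case cost recovery}
\label{sec:worst}

In this section, we bound $\rho$ for general graphs, graphs of bounded degree, trees, and graphs excluding a minor.

\subsection{General graphs}

The main task is to find a graph with few edges in which every ranking has an expensive shadow.
We first show that some shadow contains a dense subgraph.
The proof counts record minima of a random order, as in Cohen's least-element lists \cite{Cohen}.

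\begin{lemma}
\label{lem:dense}
Let $G$ have $m$ vertices and at least one edge.
For every ranking, some shadow contains a nonempty edge set $B$ with
\[
\frac{|B|}{|V_B|}\geq\frac{|E|}{m(1+\ln m)}.
\]
\end{lemma}
\begin{proof}
For an edge $j$, let $K(j)$ be the set of vertices $x$ such that $j$ lies in the shadow of the first edge at $x$.
This set contains both ends of $j$.
If $j$ dominates $j'$, then $K(j)\subseteq K(j')$.
Order $V$ uniformly at random, and label $j$ with the least element of $K(j)$.
The set $B_x$ of edges labeled $x$ lies in one shadow.

Fix a vertex $v$.
The sets $K(j)$ for the edges $j$ at $v$ form a chain, so they are initial segments of a fixed enumeration $x_1,\dots,x_m$ of $V$.
If $x_s$ labels an edge at $v$, then $x_s$ is the least of $x_1,\dots,x_s$ in the random order.
This has probability $1/s$, so the expected number of labels at $v$ is at most $1+\ln m$.
Hence some order satisfies $\sum_x|V_{B_x}|\leq m(1+\ln m)$.
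Since $\sum_x|B_x|=|E|$, one of the sets $B_x$ is as required.
\end{proof}

\begin{lemma}
\label{lem:random}
Let $\varepsilon=10^{-6}$, let $m$ be sufficiently large, and let $q=\lceil\ln m\rceil$.
There is a graph on $m$ vertices with the following properties.
\begin{enumerate}[label=\emph{(\alph*)}]
\item It has at least $40qm$ edges and maximum degree at most $200q$.
\item Every nonempty set $U$ of at most $m/q^3$ vertices spans fewer than $2|U|$ edges.
\item If $\emptyset\neq J\subseteq I\subseteq V$ and $|I|=q|J|\leq\varepsilon m$, then fewer than $2|I|$ edges inside $I$ meet $J$.
\end{enumerate}
\end{lemma}
\begin{proof}
Include each edge independently with probability $p=100q/m$.
By Chernoff's inequality and a union bound, (a) holds with probability $1-o(1)$.
Among at most $z$ given pairs, at least $2s$ are edges with probability at most $(ezp/(2s))^{2s}$.
Taking $z=s^2/2$, we see that (b) fails with probability at most
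\[
\sum_{1\leq s\leq m/q^3}\Bigl(\frac{em}{s}\Bigr)^s\Bigl(\frac{25eqs}{m}\Bigr)^{2s}
\leq\sum_{s\geq 1}\Bigl(\frac{625e^3}{q}\Bigr)^s=o(1).
\]
For (c), there are at most $(2em/s)^s$ pairs $(I,J)$ with $|I|=s$, and we may take $z=s^2/q$.
So (c) fails with probability at most
\[
\sum_{q\leq s\leq\varepsilon m}\Bigl(\frac{2em}{s}\Bigr)^s\Bigl(\frac{50es}{m}\Bigr)^{2s}
\leq\sum_{s\geq q}(5000e^3\varepsilon)^s=o(1).\qedhere
\]
\end{proof}

These two lemmas produce a shadow on more than $m/q^3$ vertices.
To enlarge it, we set aside the last edges at each vertex.
This idea goes back to R\"odl's work on monotone paths; see \cite{Milans}.

\begin{lemma}
\label{lem:linear}
For sufficiently large $m$, the graph $G$ of Lemma \ref{lem:random} satisfies $\kappa(G)\geq\varepsilon m/200$.
\end{lemma}
\begin{proof}
Fix a ranking and put $E_0=E$.
Given $E_t$, let each vertex mark its last $4q$ edges in $E_t$, or all of them if it has fewer.
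Let $E_{t+1}$ be the set of unmarked edges of $E_t$.
Then $|E_4|\geq 24qm\geq 2m(1+\ln m)$.
By Lemma \ref{lem:dense} and (b), some $i\in E_4$ has a shadow in $(V,E_4)$ with more than $m/q^3$ vertices.

Let $D_t$ be the shadow of $i$ in $(V,E_t)$ and let $U_t=V_{D_t}$, so that $U_{t+1}\subseteq U_t$.
A vertex of $U_{t+1}$ meets an edge of $D_{t+1}$, and this edge is not among its last $4q$ edges in $E_t$.
Therefore
\begin{equation}
\label{eq:reserve}
\text{every vertex of $U_{t+1}$ meets at least $4q$ edges of $D_t$.}
\end{equation}
Put $z=\lfloor\varepsilon m/q\rfloor$.
We claim that $|U_t|\geq q\min\{|U_{t+1}|,z\}$.
Otherwise, take $J\subseteq U_{t+1}$ of size $\min\{|U_{t+1}|,z\}$ and $I\supseteq U_t$ of size $q|J|$.
By \eqref{eq:reserve}, at least $2q|J|=2|I|$ edges inside $I$ meet $J$, contrary to (c).

For large $m$ we have $m/q^2\leq z\leq m/q$.
Starting from $|U_4|>m/q^3$, the claim gives
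\[
|U_3|\geq m/q^2,\qquad |U_2|\geq m/q,\qquad |U_1|\geq qz\geq\varepsilon m/2.
\]
By \eqref{eq:reserve}, $|D_0|\geq 2q|U_1|\geq\varepsilon qm$.
Each vertex covers at most $200q$ edges, so $\gamma(D_0)\geq\varepsilon m/200$.
\end{proof}

\begin{theorem}
\label{thm:general}
The minimum of $\rho(G)$ over graphs with $n$ edges is $\Theta(\log n/n)$.
It is at least $(1-o(1))(\log_2 n)/n$.
\end{theorem}
\begin{proof}
Let $n$ be large and $\Delta=\lfloor\log_2n-2\log_2\log_2n\rfloor$.
Delete vertices of current degree greater than $\Delta$, one at a time, until none remains.
At most $n/(\Delta+1)$ vertices are deleted.
The remaining graph has $\kappa\leq 2^\Delta$, by Lemma \ref{lem:stack} with $F=\emptyset$.
Rank its edges optimally, and put all other edges after them.
The deleted vertices cover these other edges, so
\[
\kappa(G)\leq 2^\Delta+\frac{n}{\Delta+1}=(1+o(1))\frac{n}{\log_2n}.
\]

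For the other direction, take the largest $m$ with $100m\lceil\ln m\rceil\leq n$.
The graph of Lemma \ref{lem:random} has at most $n$ edges, and we add disjoint edges until it has $n$.
Lemma \ref{lem:linear} gives $\kappa=\Omega(m)=\Omega(n/\log n)$.
Both bounds transfer to $\rho$ by Theorem \ref{thm:formula}.
\end{proof}

\subsection{Graphs of bounded degree}

On a graph of maximum degree $\Delta$, charging every player $1/\Delta$ is a $1/\Delta$-PMAS.
Integral schemes can be exponentially worse.

\begin{theorem}
\label{thm:degree}
Let $\Delta\geq 2$.
Every graph of maximum degree $\Delta$ satisfies $\rho(G)\geq 2^{-\Delta}$.
Every $\Delta$-regular graph of girth at least $2^\Delta$ satisfies $\rho(G)\leq 4\cdot 2^{-\Delta}$.
\end{theorem}
\begin{proof}
The first statement follows from Lemma \ref{lem:stack} with $F=\emptyset$.
For the second, suppose $k=\kappa(G,\prec)<2^{\Delta-2}$.
Covering a cycle of $G$ takes at least $2^{\Delta-1}$ vertices, so every shadow is a tree.

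Write $c(i)=\gamma(D(i))$.
For an edge $i$ at $v$, let $r(v,i)=c(i)/c(j)$ if $j$ is the next edge at $v$, and let $r(v,i)=c(i)$ if $i$ is last at $v$.
All these numbers are at least $1$.
Their product over the edges at $v$ telescopes and is at most $k$.

Suppose $i=uv$ is last at neither end, and let $j,j'$ be the next edges at $u,v$.
The shadows $D(j)$ and $D(j')$ lie in different components of the tree $D(i)$ with the edge $i$ removed.
Hence $c(i)\geq c(j)+c(j')$, and
\[
r(u,i)\,r(v,i)=\frac{c(i)^2}{c(j)c(j')}\geq 4.
\]
At least $(\Delta/2-1)|V|$ edges are last at neither end.
Multiplying all the numbers $r(v,i)$ gives $k^{|V|}\geq 4^{(\Delta/2-1)|V|}$, that is, $k\geq 2^{\Delta-2}$.
This is a contradiction.
\end{proof}

\subsection{Trees and graphs excluding a minor}

Every tree has a real-valued $1/2$-PMAS.
Indeed, root the tree and let each vertex split a charge of $1/2$ equally among its child edges in the coalition, if there are any.
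The charges form a fractional matching, and the charging vertices form a cover.
For integral schemes, the loss found in Lemma \ref{lem:treelower} turns out to be asymptotically exact.

\begin{lemma}
\label{lem:treeupper}
For every tree $T$ with $n$ edges and every integer $b\geq 2$, we have
\[
\kappa(T)\leq b+1+\log_b(n+1).
\]
\end{lemma}
\begin{proof}
Root $T$, and let $s(v)$ be the number of vertices in the subtree at $v$.
Call the root \emph{closed}.
A child $u$ of $v$ is \emph{open} if $v$ is closed and $s(u)>s(v)/b$, and is closed otherwise.
At an open vertex, put the parent edge first.
At a closed vertex, put the edges to open children first, then the edges to closed children, and then the parent edge.
Break ties arbitrarily.
Every cycle in the line graph of a tree consists of edges at a single vertex, so these local orders extend to a ranking.

Let $i$ join $v$ to a child, and let $Z$ be the set of open children of $v$.
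Let $v=v_0,v_1,\dots,v_r$ be the upward path from $v$, stopped at its first open vertex or at the root.
Let $F$ consist of all child edges of vertices in $Z\cup\{v\}$, together with the edges from $v_1,\dots,v_r$ to their closed children.

We check that an edge of $F$ dominates only edges of $F$.
If its lower end is closed, it is last there.
Otherwise its lower end lies in $Z$, and all child edges of that end lie in $F$.
At its upper end, the later child edges lie in $F$ by the choice of the local orders.
The parent edge of the upper end is later only if that end is some $v_h$ with $h<r$.
In that case $v_h$ is a closed child of $v_{h+1}$, so this edge lies in $F$ too.

Hence $D(i)\subseteq F$, which is covered by $Z\cup\{v_0,\dots,v_r\}$.
We have $|Z|\leq b-1$.
For $h\leq r-2$, both $v_h$ and $v_{h+1}$ are closed, so $s(v_{h+1})\geq b\,s(v_h)$.
Thus $r\leq 1+\log_b(n+1)$.
\end{proof}

\begin{theorem}
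\label{thm:trees}
The minimum of $\rho(T)$ over trees with $n$ edges is $(1+o(1))\ln\ln n/\ln n$.
\end{theorem}
\begin{proof}
Lemma \ref{lem:treeupper} with $b=\lceil\ln n/(\ln\ln n)^2\rceil$ gives $\kappa(T)\leq(1+o(1))\ln n/\ln\ln n$.
Conversely, the largest $k$ with $(k+1)^{k+1}\leq n$ is $(1+o(1))\ln n/\ln\ln n$.
The tree $T_k$ has fewer than $(k+1)^{k+1}$ vertices, so it extends to a tree with $n$ edges.
By Lemma \ref{lem:treelower}, that tree has $\kappa\geq k$.
\end{proof}

\begin{theorem}
\label{thm:minor}
Fix $t\geq 4$.
Every graph with $n\geq 2$ edges and no $K_t$ minor satisfies $\rho(G)=\Omega(1/\log^{t-1}n)$, where the constant depends only on $t$.
\end{theorem}
\begin{proof}
Delete isolated vertices, so that $|V|\leq 2n$.
Take the order $<$ of Lemma \ref{lem:wcol} and put $c=w(1)$.
Every vertex has fewer than $c$ smaller neighbors, so every subgraph has average degree less than $2c$.
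Removing all vertices of degree at most $d=4c$ therefore removes at least half of the vertices.
Repeating this gives a $(d,L)$-layering with $L=O(\log n)$.

Let $F$ be the set of cross edges whose head is smaller than their tail.
An edge at $v$ outside $F$ leads to a smaller vertex, or to a vertex in the same or a higher layer.
So $G[E\setminus F]$ has maximum degree at most $5c$.

Each arc of Lemma \ref{lem:reach} corresponds to a path with at most two edges whose last vertex is its smallest.
A sequence of at most $dL$ arcs thus gives a walk, and hence a path, with at most $2dL$ edges and the same property.
Lemmas \ref{lem:wcol} and \ref{lem:reach} give $\kappa(G[F])\leq w(2dL)=O(\log^{t-1}n)$.
Lemma \ref{lem:stack} and Theorem \ref{thm:formula} finish the proof.
\end{proof}

\section{The complexity of recovering half of the cost}
\label{sec:np}

The two largest possible values of $\rho(G)$ are $1$ and $1/2$.
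In this section, we show that efficient recognition stops at the first of them.

Call a partition $(P,X,Y)$ of $E$ \emph{admissible} if $P$ and $X$ are matchings and the following hold, where a vertex is \emph{exposed} if it meets no edge of $P$:
\begin{itemize}
\item[\textendash] every exposed vertex has exactly two edges, one in $X$ and one in $Y$, and no exposed neighbor;
\item[\textendash] every edge of $Y$ has an exposed end.
\end{itemize}

\begin{lemma}
\label{lem:admissible}
Let $G$ have minimum degree at least $2$ and girth at least $5$.
Then $\kappa(G)\leq 2$ if and only if $E$ has an admissible partition.
\end{lemma}
\begin{proof}
Given an admissible partition, rank $X$ first, then $Y$, then $P$.
For an unexposed vertex $v$, let $Z(v)$ be the set of its edges in $Y\cup P$.
Each of them is last at its other end, so its shadow lies in the star $Z(v)$.
Every edge has an unexposed end, and this settles the edges of $Y\cup P$.
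Now let $uv\in X$ with $u$ unexposed.
Its shadow lies in $\{uv\}\cup Z(u)\cup Z(w)$, where $w=v$ if $v$ is unexposed, and $w$ is the other neighbor of $v$ otherwise.
So it is covered by $u$ and $w$.

Conversely, let $\kappa(G,\prec)\leq 2$.
Every shadow is then a tree with no three disjoint edges.
In particular, no shadow contains a walk of five edges in which consecutive edges are distinct.
Let $P$, $Y$ and $X$ consist of the edges that are last at both ends, at exactly one end, and at neither end.
Then $P$ is a matching, and a vertex is exposed exactly when its last edge is not last at the other end.
Thus every edge of $Y$ has an exposed end.

Suppose $xa\prec xb$ both lie in $X$.
Choose an edge later than $xa$ at $a$, and edges later than $xb$ at $b$ and at $x$.
These are three disjoint edges of the tree $D(xa)$, which is impossible.
So $X$ is a matching.

Let $v$ be exposed, let $vu$ be its last edge, and let $uw\neq uv$ be the last edge at $u$.
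Let $vy$ be any other edge at $v$.
If some edge $yz$ is earlier than $vy$, choose another edge $zz'$ at $z$.
The walk $z'zyvuw$ then lies in the shadow of the earlier of $z'z$ and $zy$, which is impossible.
Hence $vy$ is first at $y$ and lies in $X$.
Since $X$ is a matching, $v$ has degree two.
Finally, let $yz$ now denote the last edge at $y$, so that $D(vy)$ contains the walk $zyvuw$.
If $y$ or $u$ were exposed, this walk would extend inside $D(vy)$ at $z$ or at $w$, respectively.
So neither is exposed.
\end{proof}

We apply the lemma to graphs of the following form.
Start with a set of \emph{nodes}, and join some pairs of them by internally disjoint paths of length $1$, $2$ or $3$, called \emph{threads}, so that every node meets a thread.
Then attach to each node a $5$-cycle through four new vertices.
Each node $u$ has two \emph{slots}, $P_u$ and $X_u$.
A thread between $u$ and $v$ has these \emph{options}:
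\[
\begin{array}{c|l}
\text{length}&\text{options}\\\hline
1&\{P_u,P_v\},\ \{X_u,X_v\}\\
2&\{X_u\},\ \{X_v\}\\
3&\{P_u\},\ \{P_v\},\ \{X_u,X_v\}
\end{array}
\]

\begin{lemma}
\label{lem:slots}
Such a graph has an admissible partition if and only if one option can be chosen for each thread so that the chosen options are pairwise disjoint.
\end{lemma}
\begin{proof}
View a partition as a labeling by $P$, $X$ and $Y$.
Read it as a word along each thread, and along each attached cycle starting from its node.
Nodes have degree at least three and cannot be exposed.
So the labeling is admissible exactly when
\begin{itemize}
\item[\textendash] every node meets exactly one $P$ and at most one $X$, and
\item[\textendash] in every word, consecutive letters differ, every $Y$ is next to an $X$, and neither $XYX$ nor $YXY$ occurs.
\end{itemize}
Say that a thread occupies $P_u$ or $X_u$ if its edge at $u$ has that label.
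In an admissible labeling, distinct threads occupy disjoint sets of slots.
A word of length one is $P$ or $X$, and a word of length two contains $X$.
A word of length three beginning with $Y$ must be $YXP$, so one with no $P$ at either end has $X$ at both ends.
Hence the slots occupied by each thread include one of its options.

Conversely, the options in the table are occupied exactly by the words $P$, $X$; $XY$, $YX$; and $PXY$, $YXP$, $XPX$.
Label the threads according to the chosen options.
Label the cycle at $u$ with $YXPXY$ if $P_u$ is occupied, and with $PXPXY$ otherwise.
This labeling is admissible.
\end{proof}

\begin{theorem}
\label{thm:np}
Deciding whether $\Gamma_G$ has an integral $1/2$-PMAS, given $G$, is NP-complete.
This holds even for graphs of maximum degree at most $6$.
\end{theorem}
\begin{proof}
By Theorem \ref{thm:formula}, the question is whether $\kappa(G)\leq 2$.
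A ranking is a certificate, since all shadows can be computed and tested against all pairs of vertices.
For hardness we use satisfiability of formulas in which each clause has two or three literals on distinct variables and each literal occurs at most twice.
This problem is NP-complete by Tovey's theorem \cite{Tovey} on three occurrences per variable, after pure literals are eliminated.

We first build a \emph{wire} between any two slots at distinct nodes $u,v$.
It is a system of new nodes and threads whose disjoint options must use at least one of the two slots.
Moreover, its options can be chosen to use either prescribed one and no other slot at $u$ or $v$.
\begin{itemize}
\item[\textendash] Between $X_u$ and $X_v$, use a thread of length two.
\item[\textendash] Between $P_u$ and $P_v$, join three new nodes $w,w',w''$ in a triangle of threads of length two.
These threads can and must use all three of their $X$-slots.
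Join $w$ to $u$ and to $v$ by threads of length three.
Neither can use $X_w$, and only one can use $P_w$, so the other uses $P_u$ or $P_v$.
\item[\textendash] Between $P_u$ and $X_v$, join new nodes $a,b$ by a thread of length one.
Wire $P_u$ to $P_a$, and wire $X_b$ to $X_v$.
The two options of $ab$ force the use of $P_u$ and of $X_v$, respectively, and in each case the other of these slots can be left free.
\end{itemize}

For each variable, take a thread $uv$ of length one, and read its option $\{P_u,P_v\}$ as true.
Assign distinct slots from $\{X_u,X_v\}$ to its positive occurrences, and distinct slots from $\{P_u,P_v\}$ to its negative occurrences.
The thread then leaves the slot of an occurrence free exactly when that literal is true.
For each clause with three literals, take a new thread $uv$ of length three and assign $P_u,P_v,X_u$ to its literals.
For each clause with two literals, take a new thread of length two and assign its two $X$-slots.
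Every option of a clause contains exactly one assigned slot.
Finally, wire together the two slots assigned to each occurrence.

Suppose disjoint options exist.
Each clause uses the slot of some literal, so the wire of that occurrence uses its slot at the variable, and the literal is true.
Conversely, given a satisfying assignment, let each clause choose a true literal.
Let the wire of this occurrence use its slot at the variable, and let all other wires use their slots at the clauses.
The resulting options are disjoint.

With the $5$-cycles attached, all degrees lie between $2$ and $6$.
The triangles of threads have length six.
Any cycle other than these and the attached cycles traverses at least four wires between variables and clauses, each of length at least two.
So the girth is at least five, and Lemmas \ref{lem:admissible} and \ref{lem:slots} complete the reduction.
\end{proof}

\section{Concluding remarks}
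\label{sec:end}

For a vertex cover game with unit vertex costs, a best integral scheme is given by a single ranking, in which a player pays exactly when no earlier player of the coalition shares an end with it.
Such a scheme is easy to store and evaluate, although an optimal ranking is NP-hard to find.
Integrality costs nothing on the graphs of Xiao et al.\ \cite{XFD}, but its price is already unbounded on trees.

We have not determined the leading constant in Theorem \ref{thm:general}, nor the best exponent in Theorem \ref{thm:minor}.
It would also be interesting to know how the characterization in Theorem \ref{thm:char} changes when payments may be multiples of $1/k$ for a fixed integer $k\geq 2$.

\end{document}
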